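# Towards a simple proof of the drift-diffusion limit of attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention replaces the feature of each token by a softmax-weighted average of all features. Ruan and Zhang showed that, when the scores come from a Riemannian distance, this update is to first order one step of a drift-diffusion equation. Their argument quotes the kernel expansion behind diffusion maps, which is usually proved with Taylor expansions and kernel moments. Are these computations needed? We show that they are not. We write the increment of a feature as the derivative of the score along an explicit vector field and integrate by parts once. The update becomes the average of a divergence, and the value of that divergence at the query is the drift-diffusion operator. The proof evaluates no Gaussian integral and expands neither the volume element nor the softmax denominator. It is uniform over the tokens, covers geodesic and chordal distances, and needs only $C^2$ features and a $C^1$ density. The same identity also gives the first-order analysis for general pseudo-metrics.

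### Keywords

Attention mechanism, drift-diffusion equation, graph Laplacian, integration by parts, Stein's identity

## 1 Introduction

Attention is the step by which a Transformer passes information between tokens (Vaswani et al., 2017). Several studies describe it through continuous limits. Sander et al. (2022) treat it as a dynamics of measures, and Cassel et al. (2026) relate it to mean curvature flow. We are concerned with the main theorem of Ruan and Zhang (2024, Theorem 3). Suppose that (1) the temperature $\epsilon$ is small, (2) the score is a squared distance on a manifold, and (3) many tokens are sampled from a density $p$. Their theorem says that attention is then, to first order, an Euler step for
$$\partial_tH=\Delta H+2\langle\nabla\log p,\nabla H\rangle .$$

The analytic content of this theorem lies in a result that its proof cites, the expansion of the Gaussian kernel operator (Coifman and Lafon, 2006; Singer, 2006). Versions of this expansion have been proved many times. Belkin and Niyogi (2008) and Hein et al. (2007) expand the integrand in normal coordinates. Ting et al. (2010) reduce the problem to moments of orders zero, one and two. Pal and Tewodrose (2025), Xu and Singer (2025) and Xu (2026) extend the expansion to singular boundaries, other metrics and symmetric divergences. All of these arguments find the asymptotics of unnormalized kernel integrals.

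In this paper, we work directly with the normalized softmax average $\mathbb E_\epsilon$. Let $F$ be half the squared distance from the query $x$, and let $u$ be a feature. The fundamental theorem of calculus gives a vector field $X$ with $XF=u-u(x)$ near $x$. The divergence theorem then gives
$$\mathbb E_\epsilon[u]-u(x)=\epsilon\,\mathbb E_\epsilon[\operatorname{div}X+X\log p]$$
up to an exponentially small error. Since the weights concentrate at $x$, it only remains to evaluate $\operatorname{div}X+X\log p$ at that point.

The ingredients are classical. The decomposition of $u$ is Hadamard's lemma, and the integration by parts is a form of Stein's identity (Stein, 1981). Combining them is a known route to stationary phase expansions (see Guillemin and Sternberg, 1977). The closest precedents in method are Woodroofe (1992) and Weng and Woodroofe (2000), who expand posterior expectations by Stein's identity, and Gwilliam and Johnson-Freyd (2012), who run the corresponding recursion on formal power series. Our contribution is a short, complete proof of the attention limit by this method. We are not aware of such a proof in the literature on attention or on graph Laplacians.

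In Section 2, we state the two elementary lemmas that we use. In Section 3, we state the main theorem and its extensions. In Section 4, we compare the proof with the earlier ones. Appendix A contains the entire proof of the main theorem, and Appendices B and C prove the extensions.

## 2 From attention weights to integration by parts

### 2.1 Softmax averages

Consider a Riemannian manifold with volume element $d\omega$ and a probability measure $P=p\,d\omega$, where $p$ is positive and $C^1$. Let $F$ be a continuous function with minimum $0$.

**Definition 1 (Softmax average).** For $\epsilon>0$, set
$$Z_\epsilon=\int e^{-F/\epsilon}\,dP,\qquad d\mu_\epsilon=Z_\epsilon^{-1}e^{-F/\epsilon}\,dP,\qquad \mathbb E_\epsilon[u]=\int u\,d\mu_\epsilon .$$

**Definition 2 (Weighted divergence).** For a $C^1$ vector field $X$, write $Xh$ for the derivative of a function $h$ along $X$, and set
$$\operatorname{div}_pX=\operatorname{div}X+X\log p .$$

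### 2.2 Two properties of softmax averages

The first lemma says that the weights concentrate where $F$ is small.

**Lemma 1 (Concentration).** For every $a>0$,
$$\mu_\epsilon(F\ge 2a)\le \frac{e^{-a/\epsilon}}{P(F\le a)} .$$

The second produces a factor $\epsilon$ without any approximation.

**Lemma 2 (Stein's identity).** Let $X$ be a $C^1$ vector field with compact support in an open set on which $F$ is $C^1$. Extend $XF$ by zero outside that set. Then
$$\mathbb E_\epsilon[XF]=\epsilon\,\mathbb E_\epsilon[\operatorname{div}_pX].$$

**Example 1.** Near the origin of the line, let $F(y)=y^2/2$ and $u(y)=\alpha y+\beta y^2/2$. The field $X=(\alpha+\beta y/2)\,\partial_y$ satisfies $XF=u$, and
$$\operatorname{div}_pX(0)=\tfrac12u''(0)+(\log p)'(0)\,u'(0).$$
These are the diffusion and drift terms, with the correct ratio between them.

## 3 Limit properties of attention

### 3.1 Assumptions

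**Formulation.** Let $(\mathcal M,g)$ be a smooth, compact, connected Riemannian manifold of dimension $n$ without boundary. Write $d_g$ for its geodesic distance and $B(x,r)$ for its geodesic balls. The tokens are points $x_1,\dots,x_N\in\mathcal M$, with features given by a map $H^{\rm old}:\mathcal M\to\mathbb R^l$. We regard the learned pseudo-metric $f_\theta$ as a function on $\mathcal M\times\mathcal M$. The attention update at a query $x$ is
$$H^{\rm new}(x)=\frac{\sum_{j=1}^N e^{-f_\theta(x,x_j)/(2\epsilon)}H^{\rm old}(x_j)}{\sum_{j=1}^N e^{-f_\theta(x,x_j)/(2\epsilon)}} .\tag{1}$$
Its population version is
$$T_\epsilon u(x)=\mathbb E_\epsilon[u],\qquad\text{with}\quad F=F_x=\tfrac12\Big(f_\theta(x,\cdot)-\min_y f_\theta(x,y)\Big).$$

We use the three assumptions of Ruan and Zhang, with the regularity made explicit.

- **Assumption 1.** The temperature $\epsilon\in(0,1]$ tends to zero.
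- **Assumption 2.** For some constant $c$, we have $c+f_\theta=d^2$, where $d$ is either
  - (a) the geodesic distance $d_g$, or
  - (b) the chordal distance $\|\Phi(x)-\Phi(y)\|$ of a smooth embedding $\Phi$ into Euclidean space that induces $g$.
- **Assumption 3.** The tokens are i.i.d. with law $P=p\,d\omega$, and $N\to\infty$. The density $p$ is positive and $C^1$, and $H^{\rm old}$ is $C^2$.

Case (a) is the literal form of their second assumption. Case (b) occurs in their examples and in their metric-attention mechanism. In both cases $F_x=\frac12d(x,\cdot)^2$ and $d\le d_g$.

### 3.2 The limit operator

Following Ruan and Zhang, write
$${\rm At}_{g,p}\,u=\Delta_gu+2\langle\nabla\log p,\nabla u\rangle,\qquad \Delta_g=\operatorname{div}\nabla .$$

**Theorem 1 (Drift-diffusion limit; Ruan and Zhang, 2024, Theorem 3).** Under Assumptions 1–3, there is a deterministic function $\eta(\epsilon)=o(\epsilon)$ such that, for each $\epsilon$, almost surely
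$$\limsup_{N\to\infty}\ \max_{i\le N}\Big\|H^{\rm new}(x_i)-H^{\rm old}(x_i)-\frac\epsilon2\,{\rm At}_{g,p}H^{\rm old}(x_i)\Big\|\le\eta(\epsilon).$$
If $H^{\rm old}$ is $C^4$ and $p$ is $C^3$, then $\eta(\epsilon)=O(\epsilon^2)$. Thus attention agrees to first order with an Euler step of length $\epsilon/2$ for
$$\partial_tH=\Delta_gH+2\Big\langle\frac{\nabla p}{p},\nabla H\Big\rangle,\qquad H(\cdot,0)=H^{\rm old}.$$

Case (b) contains the graph Laplacian limit that Ruan and Zhang quote as their Theorem 2. Their multi-head statement follows by applying Theorem 1 to each head and taking the linear combination.

Theorem 1 lets $N\to\infty$ first. The next statement allows the two limits to be taken together.

**Proposition 1 (Sampling error).** Under the same assumptions, let $\epsilon\to0$ and $N\epsilon^{n/2}\to\infty$. Then, for each fixed $i$,
$$\frac1\epsilon\Big(H^{\rm new}(x_i)-T_\epsilon H^{\rm old}(x_i)\Big)=O_{\mathbb P}\big(N^{-1/2}\epsilon^{-1/2-n/4}\big).$$

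This is the rate that Singer (2006) found for uniform sampling.

### 3.3 General pseudo-metrics

Now drop Assumption 2 and fix a query $x$. The weights concentrate on the set $A_x=\{F_x=0\}$ of points nearest to $x$ in the sense of $f_\theta$. The next theorem corresponds to Theorems 5 and 6 of Ruan and Zhang.

**Theorem 2 (First-order expansion).** Let $F=F_x$, $u$ and $p>0$ be smooth.

(i) Suppose that $A_x=\{y'\}$ and that the Hessian of $F$ at $y'$ is nondegenerate. Let subscripts denote derivatives at $y'$ in normal coordinates, let $(F^{ij})=(F_{ij})^{-1}$, and sum over repeated indices. Then
$$T_\epsilon u(x)=u(y')+\epsilon\Big(\tfrac12F^{ij}u_{ij}+F^{ij}(\log p)_i\,u_j-\tfrac12F^{ij}F_{ijk}F^{kl}u_l\Big)+O(\epsilon^2).\tag{2}$$

(ii) Suppose that $A_x$ is a compact submanifold without boundary, of codimension $m\ge1$, and that the Hessian $F''_\perp$ of $F$ in the normal directions is nondegenerate. Let $\nu$ be the probability measure on $A_x$ with density proportional to $p\,(\det F''_\perp)^{-1/2}$. Then
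$$T_\epsilon u(x)=\mathbb E_\nu[u]+\epsilon\Big(\mathbb E_\nu[\mathcal Du]+\operatorname{Cov}_\nu\big(u,\mathcal D(\mathcal DF)\big)\Big)+O(\epsilon^2),$$
where $\mathcal D$ is the operator defined in (11), which acts along the normal directions.

In Euclidean space, (2) is the approximation of Lindley (1980). Proposition 1 of Ruan and Zhang, as printed, divides the first two terms in the bracket by a Gaussian normalizing constant $m_0$. That factor should be absent, as the metric case shows.

## 4 From moment computations to a single identity

Some proofs of the kernel expansion compute curvature terms that later cancel (Hein et al., 2007). This can be avoided, so we compare with the shortest form of the usual argument that we know. It subtracts $u(x)$ first and keeps only the terms it needs. Both proofs use normal coordinates and the law of large numbers. Table 1 lists what else they use.

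**Table 1.** Steps in the two proofs of Theorem 1.

| Object | Proof by moments | Present proof |
|---|---|---|
| Distant points | Tail estimate | Lemma 1 |
| Feature $u$ | Taylor expansion with remainder | Exact identity $u-u(x)=XF$ near $x$ |
| Density $p$ | Taylor expansion with remainder | Not expanded |
| Volume element | Expansion with remainder | Not expanded |
| Chordal kernel | Comparison with a Gaussian inside the integral | One matrix factor in $X$ |
| Main term | Rescaling, parity and Gaussian moments | Lemma 2 |
| Local error terms | Higher moment bounds | Continuity of one function |
| Denominator | Asymptotics, then division | Cancels in Lemma 2 |

The saving is larger for general pseudo-metrics. Ruan and Zhang expand the score to fourth order and meet Gaussian moments of order six. Here (2) comes from differentiating one vector field once.

## 5 Conclusion

We have derived the drift-diffusion limit of attention from one integration by parts. The vector field in the proof has value $\nabla u$ and divergence $\frac12\Delta_g u$ at the query. Its value gives the drift and its divergence gives the diffusion. The factor $2$ in ${\rm At}_{g,p}$ comes from $\int_0^1t\,dt=\frac12$.

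The argument has limits. It uses the exponential form of softmax, whereas moment methods also handle nonsmooth kernels and boundary points. Like the original theorem, it describes one propagation step at small temperature and does not address the other components of a Transformer.

# Appendices

## A Proof of the limit in the metric setting

**Proof of Lemma 1.** The integral of $e^{-F/\epsilon}\,dP$ over $\{F\ge2a\}$ is at most $e^{-2a/\epsilon}$, while $Z_\epsilon\ge e^{-a/\epsilon}P(F\le a)$. $\square$

**Proof of Lemma 2.** The compactly supported $C^1$ field $e^{-F/\epsilon}pX$ has divergence $e^{-F/\epsilon}p\,(\operatorname{div}_pX-XF/\epsilon)$. This integrates to zero. Multiply by $\epsilon/Z_\epsilon$. $\square$

**Proof of Theorem 1.** Let $u$ be one coordinate of $H^{\rm old}$. We first treat the geodesic distance.

*Step 1: Integration by parts.* Fix $r>0$ with $3r$ below the injectivity radius of $\mathcal M$. Fix a smooth function $\chi$ equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. Given $x$, use normal coordinates $v$ on $B(x,3r)$, and write $\partial$ for the coordinate gradient. Then $F(v)=|v|^2/2$. Set
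$$b(v)=\int_0^1(\partial u)(tv)\,dt,\qquad X=\chi(|v|)\sum_i b_i(v)\,\partial_i .\tag{3}$$
For $|v|\le r$, the fundamental theorem of calculus gives $XF=b(v)\cdot v=u(v)-u(0)$. So the function $R_x=u-u(x)-XF$ vanishes on $B(x,r)$. With $\mathcal D_xu=\operatorname{div}_pX$, Lemma 2 gives the exact identity
$$T_\epsilon u(x)-u(x)=\epsilon\,\mathbb E_\epsilon[\mathcal D_xu]+\mathbb E_\epsilon[R_x].\tag{4}$$

*Step 2: The value at the query.* By (3), $b_i(0)=\partial_iu(0)$ and $\partial_jb_i(0)=\frac12\partial_i\partial_ju(0)$. At the origin of normal coordinates, the gradient, divergence and Laplacian are given by their Euclidean formulas. Hence
$$\mathcal D_xu(x)=\tfrac12\Delta_gu(x)+\langle\nabla u,\nabla\log p\rangle(x)=\tfrac12{\rm At}_{g,p}u(x).\tag{5}$$

*Step 3: Small temperature.* Given $\delta>0$, compactness gives $a>0$ such that $F_x(y)\ge2a$ whenever $d_g(x,y)\ge\delta$. The set $\{F_x\le a\}$ contains $B(x,\sqrt{2a})$, whose probability has a positive lower bound independent of $x$. By Lemma 1,
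$$\mu_\epsilon\big(\mathcal M\setminus B(x,\delta)\big)=O(e^{-a/\epsilon})\quad\text{uniformly in }x.\tag{6}$$

The field (3) does not depend on the orthonormal frame chosen at $x$, and the exponential map is smooth. Since $u\in C^2$ and $p\in C^1$, the functions $R_x(y)$ and $\mathcal D_xu(y)$ are therefore continuous on $\mathcal M\times\mathcal M$, hence bounded and uniformly continuous.

Taking $\delta=r$ in (6) shows that $\mathbb E_\epsilon[R_x]$ is exponentially small. Taking $\delta$ arbitrarily small shows that $\mathbb E_\epsilon[\mathcal D_xu]\to\mathcal D_xu(x)$. Both statements are uniform in $x$, so (4) and (5) give
$$\sup_{x\in\mathcal M}\Big|T_\epsilon u(x)-u(x)-\frac\epsilon2{\rm At}_{g,p}u(x)\Big|=o(\epsilon).\tag{7}$$

*Step 4: Large samples.* Fix $\epsilon$. As $x$ ranges over $\mathcal M$, the functions $e^{-F_x/\epsilon}$ and $e^{-F_x/\epsilon}u$ form a compact subset of $C(\mathcal M)$. Apply the strong law of large numbers to a finite $1/k$-net of this set, for each $k$. Almost surely, the sample means of all these functions then converge to their integrals uniformly in $x$. The integrals of $e^{-F_x/\epsilon}$ are bounded away from zero, so the ratio (1) converges uniformly to $T_\epsilon H^{\rm old}$. Together with (7), this proves the first assertion in case (a).

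*The chordal distance.* Only the field $X$ changes. For a unit vector $e\in T_x\mathcal M$, the curve $\gamma(t)=\Phi(\exp_xte)$ has unit speed, so $\gamma'\perp\gamma''$. This gives the standard estimate $\|\gamma(t)-\gamma(0)\|^2=t^2+O(t^4)$. Thus the smooth function $F$ satisfies $\partial F(0)=0$, $\partial^2F(0)=I$ and $\partial^3F(0)=0$. The symmetric matrix
$$G(v)=\int_0^1(\partial^2F)(tv)\,dt\tag{8}$$
therefore satisfies $\partial F(v)=G(v)v$, and $G(v)=I+O(|v|^2)$ uniformly in $x$. Decrease $r$ so that $G$ is invertible for $|v|\le3r$, and replace $b$ by $G^{-1}b$ in the definition of $X$. For $|v|\le r$ we still have $XF=G^{-1}b\cdot Gv=b\cdot v$. The value and first derivatives of $X$ at $0$ are unchanged. Steps 1–4 now apply as written.

*The second-order remainder.* In either case, the construction applied to any $w\in C^2(\mathcal M)$ bounds both $|\mathcal D_xw|$ and $|R_x|$ by $C\|w\|_{C^2}$. So (4) and (6) give
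$$|T_\epsilon w(x)-w(x)|\le C\epsilon\,\|w\|_{C^2},\tag{9}$$
with $C$ independent of $x$, $w$ and $\epsilon$. If $u\in C^4$ and $p\in C^3$, then $w=\mathcal D_xu$ is bounded in $C^2$ uniformly in $x$. By (9), $\mathbb E_\epsilon[\mathcal D_xu]=\mathcal D_xu(x)+O(\epsilon)$. Substituting this into (4) improves the error in (7) to $O(\epsilon^2)$. $\square$

**Note 1.** For one fixed query $x$, the field $X$ may be supported in an arbitrarily small ball. The expansion at $x$ therefore remains valid if $p$ vanishes elsewhere or $\mathcal M$ has a boundary, provided that $x$ is an interior point and $p(x)>0$.

## B Proof of the sampling rate

**Proof of Proposition 1.** Let $u$ be a coordinate of $H^{\rm old}$ and condition on $x_i=x$. Put $k_j=e^{-F_x(x_j)/\epsilon}\in(0,1]$ and $\xi_j=k_j\,(u(x_j)-T_\epsilon u(x))$. The corresponding coordinate of $H^{\rm new}(x)-T_\epsilon H^{\rm old}(x)$ is $\sum_j\xi_j/\sum_jk_j$.

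For $j\ne i$, the pairs $(k_j,\xi_j)$ are i.i.d., with $\mathbb Ek_j=Z_\epsilon$, $\mathbb Ek_j^2\le Z_\epsilon$ and $\mathbb E\xi_j=0$. Using $k_j^2\le k_j$ and then (9),
$$\mathbb E\xi_j^2\le Z_\epsilon\operatorname{Var}_{\mu_\epsilon}(u)\le Z_\epsilon\,\mathbb E_\epsilon\big[(u-u(x))^2\big]\le C\epsilon Z_\epsilon .$$
Also $\xi_i=O(\epsilon)$ by (9), and
$$Z_\epsilon\ge e^{-1/2}P\big(B(x,\sqrt\epsilon)\big)\ge C^{-1}\epsilon^{n/2}.$$
All constants are independent of $x$, and $NZ_\epsilon\to\infty$. By Chebyshev's inequality, $\sum_j\xi_j=O_{\mathbb P}(\sqrt{N\epsilon Z_\epsilon})$, and $\sum_jk_j\ge(N-1)Z_\epsilon/2$ with probability tending to one. The ratio is therefore $O_{\mathbb P}(N^{-1/2}\epsilon^{1/2-n/4})$. Divide by $\epsilon$. $\square$

## C Proof of the expansion for general pseudo-metrics

**Proof of Theorem 2(i).** Use normal coordinates at $y'$. For a smooth function $w$, define $b$ by (3) with $w$ in place of $u$, and define $G$ by (8). Since $G(0)=(F_{ij})$ is invertible, the field $X=\chi G^{-1}b$ is well defined when $r$ is small. As before, $XF=w-w(y')$ on $B(y',r)$. Outside this ball $F$ has a positive lower bound. With $\mathcal Dw=\operatorname{div}_pX$, Lemmas 1 and 2 give, for some $a>0$,
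$$\mathbb E_\epsilon[w]=w(y')+\epsilon\,\mathbb E_\epsilon[\mathcal Dw]+O(e^{-a/\epsilon}).$$
The operator $\mathcal D$ maps smooth functions to smooth functions. Applying the identity three times gives
$$\mathbb E_\epsilon[w]=w(y')+\epsilon\,\mathcal Dw(y')+\epsilon^2\,\mathcal D(\mathcal Dw)(y')+O(\epsilon^3).\tag{10}$$
Take $w=u$. At the origin, $b_j=u_j$, $\partial_ib_j=\frac12u_{ij}$ and $\partial_iG_{jk}=\frac12F_{ijk}$. Hence
$$X^i(0)=F^{ij}u_j,\qquad \partial_iX^i(0)=\tfrac12F^{ij}u_{ij}-\tfrac12F^{ij}F_{ijk}F^{kl}u_l .$$
So $\mathcal Du(y')=\partial_iX^i(0)+X^i(0)(\log p)_i$ is the bracket in (2). $\square$

**Proof of Theorem 2(ii).** Parametrize a tubular neighborhood of $A_x$ by $(s,v)\mapsto\exp_sv$, where $s\in A_x$, $v\perp T_sA_x$ and $|v|<3r$. Choose $r$ so small that the closed tube is embedded, and that on it $F\ge C^{-1}|v|^2$ and the matrix $G$, formed in the variable $v$ as in (8), is invertible. On the tube, $dP=q(s,v)\,dv\,ds$ with $q$ smooth and positive and $q(s,0)=p(s)$. By Lemma 1, conditioning $\mu_\epsilon$ on the tube changes $T_\epsilon u(x)$ by an exponentially small amount.

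Each fiber is a Euclidean ball with density proportional to $q(s,\cdot)$. The argument of part (i) applies to it, with
$$\mathcal Dw=\frac1q\operatorname{div}_v\Big(q\,\chi(|v|)\,G^{-1}\int_0^1(\partial_vw)(s,tv)\,dt\Big).\tag{11}$$
Thus the softmax average $\mathbb E_{s,\epsilon}$ on the fiber satisfies (10) with $y'=s$. By compactness, the error is uniform in $s$.

It remains to expand the weight $z_s(\epsilon)=\int e^{-F/\epsilon}q\,dv$ of the fiber. We have $F(s)=0$, and the bracket in (2) with $u=F$ gives $\mathcal DF(s)=m/2$. Put $\beta(s)=\mathcal D(\mathcal DF)(s)$. Then (10) with $w=F$ yields
$$\frac{d}{d\epsilon}\log\big(\epsilon^{-m/2}z_s(\epsilon)\big)=\frac{\mathbb E_{s,\epsilon}[F]}{\epsilon^2}-\frac m{2\epsilon}=\beta(s)+O(\epsilon).$$
Rescaling $v$ by $\sqrt\epsilon$ and using dominated convergence shows that, as $\epsilon\to0$,
$$\epsilon^{-m/2}z_s(\epsilon)\to\kappa(s)=(2\pi)^{m/2}p(s)\big(\det F''_\perp(s)\big)^{-1/2}.$$
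Integrating the logarithmic derivative from $0$ gives $z_s(\epsilon)=\epsilon^{m/2}\kappa(s)\big(1+\epsilon\beta(s)+O(\epsilon^2)\big)$, uniformly in $s$. Finally, average $\mathbb E_{s,\epsilon}[u]$ over $A_x$ with these weights. Since $d\nu$ is proportional to $\kappa\,ds$,
$$\begin{aligned}T_\epsilon u(x)&=\frac{\mathbb E_\nu\big[(1+\epsilon\beta)(u+\epsilon\,\mathcal Du)\big]}{\mathbb E_\nu[1+\epsilon\beta]}+O(\epsilon^2)\\&=\mathbb E_\nu[u]+\epsilon\Big(\mathbb E_\nu[\mathcal Du]+\operatorname{Cov}_\nu(u,\beta)\Big)+O(\epsilon^2).\end{aligned}$$
This is the stated expansion. $\square$
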